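# How Many Reset Points Does an ω-Regular Language Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** To measure how robustly a word satisfies an ω-regular property, Fisman and Sudit give each letter the rank of the infix that leads to it from a *reset point*. This point is chosen online and only moves forward. We ask how many such points are needed for the ranks of the letters to recover the natural rank of the word. One is not always enough, however it is placed. For a language with $N\ge1$ non-negative natural ranks, $\lceil N/2\rceil$ reset points suffice. Some languages need that many, even with unbounded memory and even if only acceptance has to be correct. We characterize the exact number for every ω-regular language by a nesting pattern, and give a semantic finite-state rule that attains it. For the Streett condition on $n$ pairs of independent propositions the number is $\lfloor 2n/3\rfloor+1$. Given a deterministic parity automaton, deciding whether $m$ reset points suffice is PSPACE-complete, already for $m=1$ and three ranks.

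## 1 Introduction

A parity automaton gives a rank to every letter it reads, and two automata for the same language may give different ranks. A robustness measure that depends on the language alone needs ranks that are justified by the word itself. The natural justification for the rank of a letter is a recent infix that ends in it. One then has to decide where this infix begins, that is, when to forget the past.

**Ranks of words, infixes and letters.** The number of ranks that a language requires is characterized by Wagner's chains [13] and by the flowers of Niwiński and Walukiewicz [12]. Ehlers and Schewe [5] assigned a *natural rank* to each infinite word. Bohn and Löding [1] extended it to infixes (see also [6]). Their precise parity automaton keeps one restart point for each rank.

Fisman and Sudit [7] use a single reset point. The rank of a letter is the rank of its *dominant suffix*, the infix between the reset point and the letter. Their robustness value and robustness automaton are built on these ranks, and are applied in [8]. Theorem 5.7 of [7] states that the least letter rank occurring infinitely often is the natural rank of the word. The following example shows that no rule of this form has that property for all languages.

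**Example 1.1 (One reset point is not enough).** Consider $\infty r\to(\infty a\wedge\infty b)$ over $\{a,b,c,r\}$, where $\infty x$ requires infinitely many occurrences of $x$. An infix has rank $0$ if it contains both $a$ and $b$. Otherwise it has rank $1$ if it contains $r$, and rank $2$ if it does not.

Start reading $a\,r\,c\,c\,c\cdots$. A word ending in $c^\omega$ has natural rank $2$, so a correct rule must eventually move its reset point past the $r$. Once it has, read $b\,r\,c\,c\,c\cdots$ until it moves past the new $r$, and keep alternating. The resulting word has natural rank $0$. Yet no selected infix contains both $a$ and $b$, so no letter gets rank $0$.

The particular rule of [7, Definitions 5.1–5.3] already fails on the accepted word $(arbr)^\omega$. Its dominant suffixes are single letters, and their ranks are $2,1,2,1,\dots$

**Counting reset points.** We therefore allow several reset points, each moving only forward. The *reset number* $\mathrm{res}(L)$ is the least number of them with which the natural rank of every word can be recovered. We prove the following.

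- A language with $N\ge1$ non-negative natural ranks has $\mathrm{res}(L)\le\lceil N/2\rceil$. This halves the number of points used in [1], and it is tight for every $N$ (Theorems 4.3 and 4.4).
- For every ω-regular $L$, the reset number is the largest depth to which arbitrarily long stretches of constant rank can be nested. An explicit semantic rule attains it (Theorem 5.4).
- The Streett condition on $n$ pairs of independent propositions has $2n+1$ ranks and reset number $\lfloor 2n/3\rfloor+1$ (Theorem 5.6).
- Deciding $\mathrm{res}(L)\le m$ from a deterministic parity automaton is PSPACE-complete (Theorem 6.2).

Two of our tools are borrowed. Following the longest safe suffix is familiar from history-deterministic automata [11, 4], and remembering only the relative order of positions is the idea of latest appearance records [9]. To our knowledge the reset number has not been studied before. The proofs are in Appendix A.

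## 2 Preliminaries

Throughout, $L\subseteq\Sigma^\omega$ is ω-regular. Positions start at $1$. We write $w[j..k]$ for the infix from $j$ to $k$ inclusive, and use a parenthesis to exclude an endpoint. Let $u^{-1}L=\{z: uz\in L\}$, and let $u\sim u'$ mean $u^{-1}L=u'^{-1}L$. A finite word $u$ is *decided* if $u^{-1}L$ is $\emptyset$ or $\Sigma^\omega$. An infinite word is decided if one of its prefixes is.

For an infinite set $I$ of positions, $\mathrm{inj}_I(w)$ consists of the words obtained from $w$ by inserting, after each $i\in I$, a possibly empty word $z$ with $w[..i]z\sim w[..i]$. If $w$ is undecided, so are these words.

The *natural rank* $\Omega(w)$ is defined as in [5, 7]. A decided word has rank $-2$ if it is in $L$, and $-1$ otherwise. For undecided $w$, inductively, $\Omega(w)$ is the least $d\in\mathbb N$ such that

- $d$ is even iff $w\in L$, and
- for some infinite $I$, every $w'\in\mathrm{inj}_I(w)$ has rank below $d$ or agrees with $w$ on membership in $L$.

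We say that $L$ *has $N$ ranks* if $\Omega$ takes $N$ non-negative values. The next lemma identifies natural ranks in examples.

**Lemma 2.1.** *Let $\mu$ map the undecided words to $\mathbb N$. Suppose that for every undecided $w$:*

1. *$\mu(w)$ is even iff $w\in L$;*
2. *for some infinite $I$, all $w'\in\mathrm{inj}_I(w)$ have $\mu(w')\le\mu(w)$;*
3. *if $\mu(w)\ge2$, then for every infinite $I$ some $w'\in\mathrm{inj}_I(w)$ has $\mu(w')\ge\mu(w)-1$ and disagrees with $w$ on membership.*

*Then $\mu=\Omega$ on undecided words, and its values form an interval.*

A *window* of $w$ is an interval $[j..k]$ with $1\le j\le k$. Its rank $\rho(j,k)$ is the infix rank of [1, 7]. Put $u=w[..j)$ and $v=w[j..k]$. If $uv$ is decided, the rank is $-2$ or $-1$ as above. Otherwise
$$\rho(j,k)=\max\{\Omega(u(vz)^\omega): uvz\sim u\},$$
and $\rho(j,k)=\infty$ if there is no such $z$.

A DPA is a deterministic parity automaton. It accepts when the least rank seen infinitely often is even. As in [7], a DPA given as input has ranks on states. In proofs we use *normal* DPAs, which have ranks on transitions and satisfy two conditions.

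- **(N1)** Every non-empty path inside a strongly connected component extends to a cycle with the same least rank.
- **(N2)** If a path from $q$ has least rank $d\ge2$, then some cycle through $q$ has least rank $d-1$.

A DPA with $n$ states can be made normal in polynomial time, keeping its transition structure and using ranks in $[0..n]$; see [3] and [1, Lemma 2.1].

A state *matches* $u$ if its language is $u^{-1}L$. A transition is *$d$-safe* if it has rank at least $d$, lies on a cycle, and leaves a state whose language is neither empty nor universal. A path is $d$-safe if all its transitions are. The following lemma is essentially due to [5, 1]. We include a proof for the definitions above.

**Lemma 2.2.** *Fix a normal DPA for $L$ and $d\in\mathbb N$.*

1. *An undecided $w$ has $\Omega(w)\ge d$ iff, for some $j$, the suffix $w[j..]$ labels a $d$-safe path from a state matching $w[..j)$.*
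2. *$d\le\rho(j,k)<\infty$ iff $w[j..k]$ labels a $d$-safe path from a state matching $w[..j)$.*

*Moreover, the non-negative natural ranks form a finite interval.*

## 3 Requirements for a reset scheme

We keep the form of the definition in [7] and drop all of its specific choices.

**Requirement 3.1 (Online and forward).** A *reset scheme* with $m\ge1$ reset points consists of functions $p_1,\dots,p_m:\Sigma^+\to\mathbb N$ and a selector $\mathrm{sel}:\Sigma^+\to[1..m]$. They satisfy $1\le p_i(x)\le|x|$ and $p_i(x)\le p_i(x\sigma)$ for every letter $\sigma$. They need not be finite-state, or even computable. When $w$ is understood we write $p_i(k)$ for $p_i(w[..k])$.

**Requirement 3.2 (Justified ranks).** The $k$-th letter of $w$ gets the rank of the *selected window* $[p_i(k)..k]$, where $i=\mathrm{sel}(w[..k])$.

**Requirement 3.3 (Exactness).** For every $w\in\Sigma^\omega$, the least letter rank occurring infinitely often is $\Omega(w)$.

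The rule of [7] meets the first two requirements with $m=1$. We call a scheme *exact* if it also meets the third. It *recognizes* $L$ if it meets the weaker condition that the least recurring rank is an even integer exactly on the words of $L$.

**Definition 3.4 (Reset number).** $\mathrm{res}(L)$ is the least number of reset points of an exact scheme for $L$.

A *chain* of length $h$ is a sequence of selected windows $[j_1..k_1],\dots,[j_h..k_h]$ with $k_1<\dots<k_h$ and $j_1>\dots>j_h$. Since reset points never move back, a chain of length $h$ uses $h$ different reset points. All our lower bounds rest on this observation.

**Remark 3.5 (Lasso words).** Robustness values in [7] are defined on lasso words and computed by an automaton. Restricting to lassos does not weaken our requirements in that setting. If the letter ranks are produced by a finite automaton, then the words on which exactness or recognition fails form an ω-regular set. If this set is non-empty, it contains a lasso.

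## 4 Towards the reset number

For each rank we mark how far back a window can reach without dropping below that rank.

**Definition 4.1 (Frontiers and levels).** For $d\in\mathbb N$, the *frontier* $f_d(k)$ is the least $j\le k$ with $d\le\rho(j,k)<\infty$. If there is none, $f_d(k)=k+1$. In particular $f_d(0)=1$. The *level* $\ell(k)$ of a position is the least $d\ge-1$ with $f_{d+1}(k)>f_{d+1}(k-1)$.

The level exists because $f_d(k)=k+1$ when $d$ exceeds all natural ranks. By Lemma 2.2, the property $d\le\rho<\infty$ passes to subwindows. Hence $f_d(k)$ is non-decreasing in both $d$ and $k$, and for $j\le k$,
$$\rho(j,k)=d\iff f_d(k)\le j<f_{d+1}(k).\tag{1}$$
At a position $k$ of level $d\ge0$ we have
$$f_d(k)=f_d(k-1)\le f_{d+1}(k-1)<f_{d+1}(k).\tag{2}$$
Thus the window $[f_{d+1}(k)-1\,..\,k]$ has rank $d$, and all its proper subwindows have larger rank. We call it the *witness* of $k$.

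Levels are a variant of the influential indices of [7] that does not refer to an earlier reset. They coincide with the letter ranks in the two tables of letter ranks in the appendix of [7].

**Lemma 4.2.** *If $w$ is undecided, then $\liminf_k\ell(k)=\Omega(w)$. If $w$ is decided, then $\ell(k)=-1$ for almost all $k$.*

By (1) and (2), both $f_d(k-1)$ and $f_{d+1}(k-1)$ start a window of rank $d$ at a position of level $d$. So one reset point can serve two adjacent ranks.

**Theorem 4.3 (Half the ranks suffice).** *If $L$ has $N\ge1$ ranks, then $\mathrm{res}(L)\le\lceil N/2\rceil$. There is an exact scheme with $\lceil N/2\rceil$ reset points that gives rank $\ell(k)$ to every position with $\ell(k)\ge0$.*

One reset point is therefore enough when there are at most two ranks.

For the lower bound we use a parity condition in which even letters can be waived. Let $K\ge2$, and let $E$ be the set of even numbers in $[0..K-2]$. The language $W_K$ is over the alphabet $[0..K]\cup\{\bar e:e\in E\}$. Its automaton has states $E\cup\{\bot\}$, initial state $\bot$, and the following transitions.

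- The letter $\bar e$ leads from every state to $e$, with rank $K$.
- The letter $e\in E$ leads from state $e$ to $\bot$, with rank $K$.
- In all other cases, a letter $d\in[0..K]$ leaves the state unchanged and has rank $d$.

**Theorem 4.4 (Half the ranks are needed).** *$W_K$ has $N=K+1$ ranks, and every reset scheme that recognizes it has at least $\lceil N/2\rceil$ reset points.*

The proof nests the argument of Example 1.1 inside itself.

## 5 Characterizing the reset number

### 5.1 Stretches and their heights

In Example 1.1, a long block of $c$'s forces a reset point forward while a witness of rank $0$ is still in progress. A short block would do no harm, since the scheme could wait for it to end. The next definition makes the length a parameter.

**Definition 5.1 (Stretch, anchor, height).** Let $R\ge1$. An *$R$-stretch of rank $d\ge0$* in a word is a sequence $k_1<\dots<k_R$ of positions of level $d$, such that all other positions in $[k_1..k_R]$ have level above $d$. It *ends* at $k_R$. The frontier $f_d$ is constant on $[k_1..k_R]$. Its value, which is at most $k_1$, is the *anchor* of the stretch.

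Every $R$-stretch has *height* at least $1$. It has height at least $h+1$ if, for every $i\in[1..R]$, some $R$-stretch of height at least $h$ ends before $k_i$ and has anchor at least $f_{d+1}(k_i)$.

In words, each of the $R$ witnesses has an inner stretch, together with its anchor, strictly inside it. If the inner stretch has rank $d'$ and ends at $t$, then $f_{d'}(t)\ge f_{d+1}(k_i)>f_{d+1}(t)$, and so
$$d'\ge d+2.\tag{3}$$
Heights are therefore bounded. Let $H_R(L)$ be the largest height of an $R$-stretch in any word, or $1$ if there are no $R$-stretches.

### 5.2 The patient scheme and its optimality

The following scheme moves a reset point only after it has seen a complete stretch.

**Definition 5.2 (The $R$-patient scheme).** For $h\in[1..H_R(L)]$, let $p_h(k)$ be the largest anchor of an $R$-stretch of height at least $h$ that ends before $k$. If there is none, $p_h(k)=1$. At position $k$, select the least $h$ with $\rho(p_h(k),k)=\ell(k)$. If there is none, select $h=1$.

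**Proposition 5.3.** *For every $R\ge1$, the $R$-patient scheme is exact.*

Our main theorem says that with enough patience this scheme is optimal.

**Theorem 5.4 (The reset number).** *For every ω-regular language $L$,*
$$\mathrm{res}(L)=\min_{R\ge1}H_R(L).$$
*There is a fixed polynomial $\pi$ such that, if $L$ has a DPA with $n$ states, then $\mathrm{res}(L)=H_R(L)$ for all $R\ge2^{\pi(n)}$.*

The proof turns an arbitrary exact scheme into a finite-memory strategy in a game. A stretch that is longer than the memory forces this strategy to select a window of the stretch's rank. Nested stretches then force a chain.

**Example 5.5 (Bounded witnesses).** If all witnesses have length at most $B$, then none has a $B$-stretch strictly inside it, so $\mathrm{res}(L)=1$. This covers the parity condition with any number of ranks, whose witnesses are single letters. It also covers $\infty a\wedge(\infty aa\to\infty aaa)$, the four-rank running example of [7], whose witnesses are $b$, $a$, $aa$ and $aaa$.

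### 5.3 Streett conditions

Let $S_n=\bigwedge_{i=1}^n(\mathbf{GF}a_i\to\mathbf{GF}b_i)$, where a letter is any subset of the $2n$ propositions. Theorem 4.3 gives $\mathrm{res}(S_n)\le n+1$. The characterization gives the exact value.

**Theorem 5.6.** *For $n\ge1$, the language $S_n$ has $2n+1$ ranks and $\mathrm{res}(S_n)=\lfloor 2n/3\rfloor+1$.*

The reason is that for $S_n$ the gap in (3) is always at least $3$, and a gap of $3$ can be achieved at every step.

## 6 Computing the reset number

The patient scheme depends only on the relative order of polynomially many positions and on counters up to $R$.

**Proposition 6.1 (A canonical optimal scheme).** *Let $R$ be the least number with $H_R(L)=\mathrm{res}(L)$. The $R$-patient scheme depends only on $L$, is exact, and has $\mathrm{res}(L)$ reset points. If $L$ has a DPA with $n$ states, its letter ranks are produced by a deterministic automaton with $2^{\mathrm{poly}(n)}$ states.*

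**Theorem 6.2.** *Given a DPA for $L$ and a number $m$, deciding whether $\mathrm{res}(L)\le m$ is PSPACE-complete. It is PSPACE-hard already for $m=1$ and prefix-independent languages with three ranks.*

The algorithm searches for a stretch of height above $m$. Hardness is by reduction from the intersection problem for DFAs.

## 7 Conclusions

Ranking letters by recent infixes works for every ω-regular language, provided that enough reset points are kept. We have determined how many are needed, both in the worst case and for each language. The answer is not a function of the number of ranks. With $2n+1$ ranks it is $1$ for the parity condition, $\lfloor2n/3\rfloor+1$ for the Streett condition, and $n+1$ for $W_{2n}$.

Our characterization concerns exact schemes. For schemes that only recognize the language we have determined the worst case, but not the value for each language. We have also not examined whether the preference relations obtained from our letter ranks meet all the requirements listed in [7].

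## A Omitted proofs

### Proof of Lemma 2.1

We show by induction on $d$ that $\mu(w)=d$ iff $\Omega(w)=d$. By the induction hypothesis, the two functions are below $d$ on the same undecided words.

Suppose $\mu(w)=d$, and take $I$ from condition 2. Every $w'\in\mathrm{inj}_I(w)$ either has rank below $d$, or has $\mu(w')=d$ and so agrees with $w$ on membership. Thus $\Omega(w)=d$.

Suppose $\Omega(w)=d$, as witnessed by $I$. Then $\mu(w)\ge d$, and $\mu(w)$ has the parity of $d$. If $\mu(w)\ge d+2$, condition 3 gives $w'\in\mathrm{inj}_I(w)$ that disagrees with $w$ and has $\mu(w')>d$. Its rank is not below $d$, contradicting the choice of $I$.

Finally, applying condition 3 to the set $I$ of condition 2 shows that if $d\ge2$ is a value of $\mu$, then so is $d-1$. ∎

### Proof of Lemma 2.2

For undecided $w$, let $\mu(w)$ be the largest $d$ for which a path as in item 1 exists. It is defined because the run on $w$ is eventually $0$-safe. Fix such a path for $d=\mu(w)$. We check the three conditions of Lemma 2.1.

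By maximality, the least recurring rank on the path is $d$. The path starts in a matching state, so $d$ is even iff $w\in L$.

From any position, each of the finitely many runs from matching states eventually takes a transition that is not $(d+1)$-safe. So $w$ can be cut into finite blocks, none of which labels a $(d+1)$-safe path from a matching state. Injections at the cut points preserve the blocks and the residuals at which they start. This gives condition 2.

If $d\ge2$, then by (N2) every state of the fixed path lies on a cycle of least rank $d-1$. Inject the labels of these cycles at the points of $I$ along the path, and the empty word at earlier points. The new path is $(d-1)$-safe and has least recurring rank $d-1$. This gives condition 3. Item 1 and the last sentence of the lemma follow.

For item 2, put $u=w[..j)$ and $v=w[j..k]$. By (N1), a $d$-safe path on $v$ from a state matching $u$ extends to a $d$-safe cycle on some $vz$. Then $uvz\sim u$, the word $u(vz)^\omega$ is undecided, and its rank is at least $d$ by item 1. Conversely, suppose $uvz\sim u$ and $\Omega(u(vz)^\omega)\ge d$. By item 1, some late copy of $v$ labels a $d$-safe path from a state matching $u$. ∎

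### Proof of Lemma 4.2

Let $w$ be undecided. The frontier $f_d$ is bounded iff there is a $j$ with $d\le\rho(j,k)<\infty$ for all $k\ge j$. The automaton is deterministic and has finitely many states, so by Lemma 2.2 this is equivalent to $\Omega(w)\ge d$. For $d=\Omega(w)$, the frontiers $f_0,\dots,f_d$ therefore move finitely often and $f_{d+1}$ moves infinitely often.

If $w$ is decided, then $f_0(k)=k+1$ for almost all $k$. ∎

### Proof of Theorem 4.3

Let $[a..a+N-1]$ be the interval of non-negative natural ranks. For $i\in[1..\lceil N/2\rceil]$ put
$$p_i(k)=f_{a+2i-1}(k-1).$$
These values lie in $[1..k]$ and are non-decreasing in $k$.

Let $d=\ell(k)\ge0$. By (1) and (2), the windows that end at $k$ and start at $f_d(k-1)$ or at $f_{d+1}(k-1)$ have rank $d$. In particular $d$ is a natural rank. So one of $d$ and $d+1$ equals $a+2i-1$ for some $i\in[1..\lceil N/2\rceil]$. Select that $i$. At positions of level $-1$ select $i=1$.

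By Lemma 4.2 the scheme is correct on undecided words. On a decided word every scheme is correct, since all windows that end late enough have rank $\Omega(w)$. ∎

### Proof of Theorem 4.4

The transitions of rank $K$ connect all states, and $\bot$ has a loop of every rank. So the automaton is normal.

Two runs on the same word merge at the first barred letter. On a word without barred letters, the sequence of ranks differs from the word in at most one place. Hence all states have the same language, and no word is decided. By Lemma 2.2, the word $d^\omega$ has rank $d$, there are $K+1$ ranks, and all windows have rank in $[0..K]$.

From now on we use only words over $[0..K]$. Such a word is in $W_K$ iff its least recurring letter is even. Lemma 2.2 gives two facts.

- **(a)** A window containing an odd letter $d$ has rank at most $d$.
- **(b)** Let $e\in E$. A window with no letter below $e$ and at most one $e$ has rank above $e$. To see this, start in state $e$.

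Fix a scheme that recognizes $W_K$. A *$d$-extension* of a finite word is an extension by letters from $[d..K]$. Call $u$ *$d$-settled* if, in all its $d$-extensions, all new letters get rank at least $d$. The empty word is $0$-settled, and $d$-extensions of $d$-settled words are $d$-settled.

**Claim 1.** *If $d<K$, every $d$-settled word has a $(d+1)$-extension that is $(d+1)$-settled.*

Otherwise, every $(d+1)$-extension has a further one in which a new letter gets rank exactly $d$. Alternate such extensions with the letter $d+1$. The resulting word has least recurring letter $d+1$ and least recurring rank $d$, a contradiction.

**Claim 2.** *For even $d\le K$, every $d$-settled word $u$ has a $d$-extension with a chain of length $\lfloor(K-d)/2\rfloor+1$ whose windows end after $u$ and whose last window has rank $d$.*

We use downward induction on $d$. If $d\ge K-1$, then $d$ is the only even number in $[d..K]$. Since $ud^\omega$ is accepted, some new letter gets rank $d$.

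Now let $d\le K-2$. A *phase* extends a $(d+1)$-settled word in three steps: append $d+1$, extend to a $(d+2)$-settled word by Claim 1, and apply the induction hypothesis. The last window of the resulting chain has rank $d+2$. By (a) it misses the first letter of the phase, so the whole chain lies inside the phase, after that letter.

Repeating phases forever gives a rejected word. Its new letters have rank at least $d+1$, and rank $d+2$ recurs. Hence rank $d+1$ recurs.

A *round* extends a $d$-settled word in three steps: append $d$, extend to a $(d+1)$-settled word by Claim 1, and perform complete phases until one of them contains a letter of rank $d+1$. By the previous paragraph, a round is finite. It contains exactly one $d$ and at least one phase.

Repeating rounds forever from $u$ gives an accepted word. Its new letters have rank at least $d$, and rank $d+1$ recurs. Hence rank $d$ recurs.

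Take a selected window of rank $d$ that ends after the first round. If it starts inside $u$, it contains the first round. Otherwise, by (b), it contains two $d$'s. In both cases it contains a complete phase that ends before the window does. So it extends the chain of that phase, which proves Claim 2.

For $d=0$ we obtain a chain of length $\lfloor K/2\rfloor+1=\lceil(K+1)/2\rceil$. ∎

### Proof of Proposition 5.3

The height of a stretch depends only on the prefix up to its end. So the $p_h$ satisfy Requirement 3.1. It suffices to consider an undecided word, of rank $d$ say.

By Lemma 4.2, from some point on all levels are at least $d$, the frontier $f_d$ has a constant value $A$, and level $d$ recurs. Thus there are infinitely many disjoint $R$-stretches of rank $d$ with anchor $A$. Infinitely many of them have the same height $h$.

After the first of these has ended, $p_1(k)\ge p_h(k)\ge A$. From then on each letter gets either rank $\ell(k)\ge d$ or rank $\rho(p_1(k),k)\ge d$.

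Each later stretch among them fails to have height $h+1$, so it has a position $k_i$ with $p_h(k_i)<f_{d+1}(k_i)$. By (1), $\rho(p_h(k_i),k_i)=d=\ell(k_i)$, and so that letter gets rank $d$. ∎

### Proof of Theorem 5.4

Proposition 5.3 gives $\mathrm{res}(L)\le H_R(L)$ for all $R$. For the converse, fix a normal DPA with $n$ states and ranks in $[0..n]$, and let $m=\mathrm{res}(L)$. By Theorem 4.3, $m\le n$.

**Shapes.** For $d\in[0..n]$ and a state $q$, let $T_{d,q}(k)$ be the least $j\le k$ such that $w[j..k]$ labels a $d$-safe path to $q$ from a state matching $w[..j)$. If there is none, let it be $k+1$. Then $f_d(k)=\min_qT_{d,q}(k)$ and $f_{n+1}(k)=k+1$.

The value $T_{d,q}(k+1)$ is the minimum of $T_{d,q'}(k)$ over the states $q'$ that match $w[..k]$ and have a $d$-safe transition to $q$ on the next letter. It is $k+2$ if there is no such $q'$.

Given also numbers $x_1,\dots,x_m\in[1..k+1]$, the *shape* at time $k$ consists of the current state of the DPA and the relative order, including ties, of the numbers $T_{d,q}(k)$, the numbers $x_i$, and $k+1$. There are $2^{\mathrm{poly}(n)}$ shapes. By the update rule, the shape and the next letter determine the next level and the next shape. The shape also determines all comparisons among the $x_i$ and the frontiers, and the effect of an assignment $x_i:=\max(x_i,f_d(k))$.

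**A game.** Initially all $x_i$ are $1$. In round $k$, Adam chooses the $k$-th letter. Eve then does one of two things.

- She passes and announces $\infty$.
- She chooses $i$ and $d$ with $\max(x_i,f_d(k))<f_{d+1}(k)$, sets $x_i$ to this maximum, and announces $d$. We say that she selects the window $[x_i..k]$. By (1) it has rank $d$.

Eve wins if the least recurring level is $-1$ or equals the least recurring announcement.

An exact scheme with $m$ reset points gives Eve a winning strategy. When the scheme selects $p_i$ and obtains a rank $d\in\mathbb N$, she plays $(i,d)$. Otherwise she passes. By induction $x_i\le p_i(k)$, since $f_d(k)\le p_i(k)<f_{d+1}(k)$ whenever she plays $(i,d)$. The same inequalities show that her moves are legal. She wins by Lemma 4.2.

The game can be played on shapes. It is then a finite game with a Muller condition on $c=(n+2)^2$ colors, namely the pairs of a level and an announcement. The winner of such a game has a winning strategy with at most $(c+1)!$ memory states [2, 9]. Fix such a strategy for Eve. Choose the polynomial $\pi$ so that $2^{\pi(n)}$ exceeds the number of pairs of a shape and a memory state, and let $R\ge2^{\pi(n)}$.

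**Stretches force selections.** Let Adam play a word with an $R$-stretch $k_1<\dots<k_R$ of rank $d$. For some $a<b$, rounds $k_a$ and $k_b$ end with the same shape and memory state. The play on $w[..k_a]\,(w(k_a..k_b])^\omega$ repeats the levels and announcements of rounds $k_a+1,\dots,k_b$ forever. Its least recurring level is $d$. Since Eve wins it, she announces $d$ in one of these rounds.

**Heights force chains.** We show by induction on $h$ that, for an $R$-stretch of height at least $h$, Eve selects a chain of length $h$ that lies between the anchor and the end of the stretch, inclusive.

By the previous paragraph she selects a window $[j..k]$ of rank $d$ with $k_1\le k\le k_R$. By (1), $j$ is at least the anchor. This settles $h=1$.

Suppose the height is at least $h+1$. Let $k_i$ be the last position of the stretch with $k_i\le k$. All levels in $(k_i..k]$ exceed $d$, so
$$j<f_{d+1}(k)=f_{d+1}(k_i).$$
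Some $R$-stretch of height at least $h$ ends before $k_i$ and has anchor at least $f_{d+1}(k_i)$. Its chain of length $h$ lies strictly inside $[j..k]$, and so $[j..k]$ extends it.

The $x_i$ never decrease, so no chain is longer than $m$. Hence $H_R(L)\le m$. ∎

### Proof of Theorem 5.6

For a set $U$ of propositions, call pair $i$ *absent* if $a_i,b_i\notin U$, and *pending* if $a_i\in U$ and $b_i\notin U$. Let $\varphi(U)$ be twice the number of absent pairs, plus $1$ if some pair is pending.

Enlarging $U$ never increases $\varphi$, because only an absent pair can become pending. If $\varphi(U)\ge1$, some superset has value $\varphi(U)-1$. For an odd value, add $b_i$ for all pending pairs. For an even value, add $a_i$ for one absent pair.

By Lemma 2.1, the rank of a word is therefore $\varphi$ of its set of recurring propositions. It follows that the rank of a window is $\varphi$ of the union of its letters. The ranks are $0,\dots,2n$.

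**Upper bound.** We show that for $R=1$ equality is impossible in (3). Suppose the witness $W=[j..k]$ of rank $d$ has an inner stretch of rank $d+2$. The window $V$ from the anchor to the end of the inner stretch has rank $d+2$ and lies in $[j+1..k-1]$.

Exactly one pair $i$ is absent in $V$ but not in $W$. Choose a position $s$ of $W$ that carries a proposition of this pair. If $d$ is even, no pair is pending in $W$ or in $V$, and we choose the proposition to be $b_i$. In both cases, adding this proposition to those of $V$ brings $\varphi$ down to at most $d$.

One of $[j+1..k]$ and $[j..k-1]$ contains both $V$ and $s$. It is a proper subwindow of the witness with rank at most $d$, a contradiction. So ranks grow by at least $3$ from a stretch to an inner one, and $H_1(S_n)\le\lfloor2n/3\rfloor+1$.

**Lower bound.** Let $X_1=\emptyset$. As long as $\varphi(X_h)\ge3$, define $A_h$, $B_h$ and $X_{h+1}=A_h\cup B_h$ as follows.

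- If $\varphi(X_h)$ is even, take two absent pairs $i,i'$. Put $A_h=X_h\cup\{a_i\}$ and $B_h=X_h\cup\{b_{i'}\}$.
- If $\varphi(X_h)$ is odd, then by construction exactly one pair $i$ is pending. Take an absent pair $i'$. Put $A_h=X_h\cup\{b_i\}$ and $B_h=X_h\cup\{b_{i'}\}$.

In both cases the values of $\varphi$ on $A_h$, $B_h$ and $X_{h+1}$ are smaller than $\varphi(X_h)$ by $1$, $2$ and $3$ respectively. We obtain $\lfloor2n/3\rfloor+1$ sets $X_h$.

Fix $R$. Regarding sets as letters, define
$$v_1=\emptyset^R,\qquad v_{h+1}=(A_h\,v_h\,B_h\,v_h)^R.$$
The union of the letters of $v_h$ is $X_h$. Consider an occurrence of $v_h$ that starts the word, or that directly follows a letter $C\supseteq X_h$ with $\varphi(C)<\varphi(X_h)$. We claim that it contains an $R$-stretch of height at least $h$ anchored at its first position.

Let $d=\varphi(X_h)$. Windows inside the occurrence have rank at least $d$. A window that starts earlier and ends inside has the same propositions as its part up to $C$, and so has a fixed rank below $d$. Hence $f_0,\dots,f_d$ do not move during the occurrence, and $f_d$ is its first position.

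If $h=1$, then $d$ is the largest rank, so all $R$ positions have level $d$. If $h>1$, a window inside the occurrence has rank $d$ iff it contains both $A_{h-1}$ and $B_{h-1}$. The positions of level $d$ are therefore the $2R-1$ occurrences of these two letters other than the first. At each of them, $f_{d+1}$ moves to the start of the preceding copy of $v_{h-1}$. The induction hypothesis applies to that copy, which proves the claim.

Thus $H_R(S_n)\ge\lfloor2n/3\rfloor+1$ for all $R$, and Theorem 5.4 completes the proof. ∎

### Proof of Proposition 6.1

Only the last sentence remains to be shown. Call a position $k$ of level $d\ge0$ *$h$-good* if $h=1$ or $p_{h-1}(k)\ge f_{d+1}(k)$. By (2), $f_{d+1}(k)\ge2$, so the default value $1$ of $p_{h-1}$ never satisfies this inequality. Hence an $R$-stretch has height at least $h$ iff all its positions are $h$-good.

Keep the shape from the proof of Theorem 5.4, with the $p_h$ in the role of the $x_i$. For each $d$ and $h$, also keep a counter capped at $R$. Increment it at $h$-good positions of level $d$, and set it to $0$ at all other positions of level at most $d$.

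An $R$-stretch of rank $d$ and height at least $h$ ends at $k$ iff $\ell(k)=d$ and this counter equals $R$. In that case set $p_h:=\max(p_h,f_d(k))$ for the next step.

By (1), the shape determines the rank of the window at each reset point. If the point lies before $f_0(k)$, the state of the DPA tells whether this rank is $-2$, $-1$ or $\infty$. Since $R\le2^{\pi(n)}$, there are $2^{\mathrm{poly}(n)}$ configurations. ∎

### Proof of Theorem 6.2

**Membership.** We may assume $1\le m\le n$. By Theorem 5.4, $\mathrm{res}(L)>m$ iff some finite word contains a $2^{\pi(n)}$-stretch of height at least $m+1$. Guess the word letter by letter and run the bookkeeping of the previous proof for $h\le m+1$, with counters in binary. This takes polynomial space, and PSPACE is closed under nondeterminism and complement.

**Hardness.** Given DFAs $D_1,\dots,D_t$ over $\Gamma$, it is PSPACE-complete to decide whether they accept a common word [10]. We may assume that $t\ge1$ and that each $D_i$ accepts some word $u_i$. Add fresh letters $a,b,c,\#$ and put
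$$P_0=a\,\Gamma^*\,b\,c^*\,a,\qquad P_i=a\,L(D_i)\,b,\qquad L=(\infty P_1\wedge\dots\wedge\infty P_t)\to\infty P_0.$$
Here $\infty P$ requires infinitely many occurrences of infixes from $P$. The language $L$ is prefix-independent.

A DPA of polynomial size for $L$ has two components. The first detects occurrences of $P_0$ and signals rank $0$. The second holds an index $i$ and runs $D_i$ from every $a$. When it completes an occurrence of $P_i$, it signals rank $1$ and increments $i$ cyclically. All other steps have rank $2$. Storing the last signal in the state puts the ranks on states.

Let $\mu(w)$ be $0$ if $w$ satisfies $\infty P_0$, be $1$ if $w\notin L$, and be $2$ otherwise. Lemma 2.1 shows that $\mu=\Omega$. For its condition 2, choose $I$ so that infinitely many occurrences of each recurring pattern remain uncut. For condition 3, inject $\#au_1b\#\cdots\#au_tb\#$, which creates no occurrence of $P_0$.

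Consequently a window with content $v$ has rank $0$ if $v$ has an infix in $P_0$. Otherwise it has rank $1$ if $v$ has an infix in each of $P_1,\dots,P_t$, and rank $2$ if not. In each case the maximum in the definition of $\rho$ is attained by $z=\#$.

Suppose all $D_i$ accept $u$. For any $R$, consider $(a\,u\,b\,c^R)^R\,a$. The positions of level $0$ are the $a$'s other than the first, and at each of them $f_1$ moves to just after the previous $a$. Each block $c^R$ is an $R$-stretch of rank $2$, anchored just after the $a$ that precedes it. So the positions of level $0$ form an $R$-stretch of height $2$. By Theorem 5.4, $\mathrm{res}(L)\ge2$.

Conversely, suppose $\mathrm{res}(L)\ge2$. Then some $1$-stretch has height $2$. By (3) it has rank $0$, and its inner stretch has rank $2$. Its witness has the form $a\,u\,b\,c^s\,a$ with $u\in\Gamma^*$. The window from the start of the witness to the end of the inner stretch begins before the inner anchor, so its rank is at most $1$. Its content is a prefix of $a\,u\,b\,c^s$ and has no infix in $P_0$. It therefore has an infix in every $P_i$ with $i\ge1$, which means that all $D_i$ accept $u$.

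Thus $\mathrm{res}(L)=1$ iff the DFAs accept no common word. ∎
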